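\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Depth-Width Staircase for Parallel Sampling\\ of Highly Smooth Log-Concave Distributions}
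\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When can a log-concave distribution on $\R^d$ be sampled in $o(\log d)$ parallel rounds? Dogariu proved that polynomial width does not suffice in general, whereas for Gaussians there is a threshold at width $d$. We study the targets in between. Their potentials have a known mode, a fixed condition number, and the form $V(z)=nf(z/\sqrt n)$, where the higher derivatives of $f$ obey dimension-free bounds in operator norm. For $n$ proportional to $d$ and $f$ in a Gevrey class of order $s>1$, we prove that the optimal depth with $d^w$ exact gradient queries per round is
\[
\frac{\log\log d}{\log\lceil w\rceil}+O(1)
\]
for every fixed non-integer $w>1$. Every integer power of $d$ is therefore a threshold. If only $p+1\ge3$ derivatives are bounded, then $\lceil w\rceil$ is replaced by $\min\{p,\lceil w\rceil\}$. If queries return all derivatives, then the Gevrey depth is $\log^*d+O(1)$ at every width from $d^5$ to $\exp(d^{1-\gamma})$, for fixed $\gamma\in(0,1)$.

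We also locate the threshold for each fixed number of rounds $T$. With $p+1$ bounded derivatives and $n=d^\nu$, polynomial width suffices if $\nu>p^T/(p^T-1)$, and width $\exp(d^{\Omega(1)})$ is necessary if $1<\nu<p^T/(p^T-1)$. The first case is the threshold $n=d^2$ of the Laplace approximation.
\end{abstract}

\tableofcontents

\section{Introduction}

Which features of a target force a sampler to work sequentially? For strongly log-concave distributions on $\R^d$ with fixed condition number, Dogariu \cite{Dog} recently settled two extreme cases. In general, polynomially many queries per round cannot bring the number of rounds below order $\log d$, which is attained by parallel Picard iteration \cite{ZS}. For centered Gaussians, the same barrier is present with $d^w$ gradient queries per round when $w<1$. It disappears at $w=1$, where a single round recovers the Hessian.

The potentials behind the general bound are $C^\infty$, but they vary on scales much shorter than the norm $\sqrt d$ of a sample. We ask how much of the bound survives when these short scales are excluded, and whether a threshold at polynomial width is peculiar to Gaussians. We find that a doubly logarithmic bound survives, and we determine it up to an additive constant. The Gaussian threshold at width $d$ turns out to be the first step of a staircase with further steps at $d^2,d^3,\ldots$.

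\paragraph{Problem setting.}
The target is $\pi_V\propto e^{-V}$. Fix $\kappa\in(1,\infty)$ and put $\delta:=(\kappa-1)/(\kappa+1)$. We start from the assumptions of \cite{Dog}, after a rescaling of space.

\begin{assumption}[Conditioning and known mode]\label{ass:base}
$V\in C^2(\R^d)$ satisfies $V(0)=0$, $\nabla V(0)=0$, and $(1-\delta)I\preceq\nabla^2V\preceq(1+\delta)I$.
\end{assumption}

Write $[V]_k$ for the supremum over $\R^d$ of the operator norm of $\nabla^kV$.

\begin{definition}[Smoothness at scale $\sqrt n$]
For an integer $p\ge2$ and reals $s>1$ and $n>0$, define the following classes of potentials satisfying Assumption \ref{ass:base}:
\begin{align*}
\cV^p_{d,n}&:=\{V\in C^{p+1}:\ [V]_k\le n^{1-k/2}\text{ for }3\le k\le p+1\},\\
\cG^s_{d,n}&:=\{V\in C^{\infty}:\ [V]_k\le (k!)^s\,n^{1-k/2}\text{ for all }k\ge3\}.
\end{align*}
\end{definition}

Equivalently, $V(z)=nf(z/\sqrt n)$ with $[f]_k\le1$, or with the Gevrey bounds $[f]_k\le(k!)^s$. This is the scaling of Laplace asymptotics, where $n$ is a sample size or an inverse temperature. We call $n=\lambda d$ with fixed $\lambda>0$ the \emph{proportional regime}. There the Hessian may change by a constant between the mode and a typical sample.

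\paragraph{Parallel oracle model.}
A sampler of \emph{depth} $T$ and \emph{width} $W$ makes at most $T$ rounds of at most $W$ simultaneous queries. A first-order query returns $(V,\nabla V)$ at a point, and an all-order query returns every derivative. Answers are exact, computation is free, and the sampler knows the parameters of the class. We write $\D_1(\mathcal C,W)$ and $\D_\infty(\mathcal C,W)$ for the least depth at which these two kinds of sampler reach total variation (TV) error $0.01$ on a class $\mathcal C$. Our lower bounds on these depths also hold for error $0.99$. Hidden constants depend on the parameters declared fixed, and $d\to\infty$.

\paragraph{The staircase.}
Our main result is the depth-width tradeoff for gradient queries at polynomial width.

\begin{theorem}\label{thm:stair}
Fix $\kappa,\lambda,p,s$ and a non-integer $w>1$. Then
\[
\D_1(\cG^s_{d,\lambda d},d^w)=\frac{\log\log d}{\log\lceil w\rceil}+O(1),
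\qquad
\D_1(\cV^p_{d,\lambda d},d^w)=\frac{\log\log d}{\log\min\{p,\lceil w\rceil\}}+O(1).
\]
\end{theorem}

For $w<1$ the depth is $\Omega(\log d)$ by \cite[Theorem 1.6]{Dog}, since both classes contain all quadratics satisfying Assumption \ref{ass:base}. On the Gevrey class, raising the width from $d^{1.01}$ to $d^{1.99}$ saves only a bounded number of rounds. Raising it further to $d^{2.01}$ divides the depth asymptotically by $\log_23$.

The lower bound in terms of $\lceil w\rceil$ needs a different mechanism from the gates of \cite{Dog}, which resist all polynomial widths alike. Our hard potentials agree with a polynomial of degree $2\lceil w\rceil$ on a ball that carries almost all of the mass. Queries reveal information about every stage of the construction from the first round on, but at too low a rate to be useful.

\paragraph{The end of the staircase.}
The next result describes larger widths and stronger oracles. Here $\log^*$ is the iterated logarithm.

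\begin{theorem}\label{thm:wide}
Fix $\kappa,\lambda,p,s$ and $\gamma\in(0,1)$, and let $\D$ denote either $\D_1$ or $\D_\infty$.
\begin{enumerate}
\item[(i)] Uniformly over $d^p\le W\le\exp(d^{1-\gamma})$, we have $\D(\cV^p_{d,\lambda d},W)=\log_p\log d+O(1)$.
\item[(ii)] Uniformly over $d^5\le W=d^w\le\exp(d^{1-\gamma})$, where $w$ may grow with $d$,
\[
\D_\infty(\cG^s_{d,\lambda d},W)=\log^*d+O(1),\qquad
\D_1(\cG^s_{d,\lambda d},W)=\Theta\Big(\frac{\log\log d}{\log w}+\log^*d\Big).
\]
\item[(iii)] For fixed $w\ge p+1$ and uniformly over $1\le n\le d$, we have $\D(\cV^p_{d,n},d^w)=\Theta(\log(d/n)+\log\log d)$.
\end{enumerate}
\end{theorem}

Part (iii) says how far the lower bound of \cite{Dog} extends to smoother targets. At these widths, $\Omega(\log d)$ rounds are necessary on $\cV^p_{d,n}$ if and only if $n\le d^{1-\Omega(1)}$. Part (ii) separates first-order from all-order queries at polynomial width, although the two have the same depth $\Theta(\log d)$ on the general class.

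\paragraph{A threshold for each number of rounds.}
If $n$ is polynomially larger than $d$, a bounded number of rounds suffices, and we can count them. Define
\begin{equation}\label{eq:Et}
E_t:=\sqrt n\,(d/n)^{p^t/2},\qquad\text{so that}\quad E_0=\sqrt d,\quad E_{t+1}=E_t^p\,n^{-(p-1)/2}.
\end{equation}

\begin{theorem}\label{thm:fixed}
Fix $\kappa,p$, an integer $T\ge1$ and $\nu>1$. Suppose that $n/d\to\infty$ and $n\le d^\nu$. There are $c,C>0$ such that, for large $d$, the following hold for samplers of depth $T$ on $\cV^p_{d,n}$.
\begin{enumerate}
\item[(i)] A first-order sampler of polynomial width has TV error at most $CE_T$.
\item[(ii)] If $E_{T-1}^2\ge C\log d$, then every all-order sampler of width at most $\exp(cE_{T-1}^2)$ has worst-case TV error at least $c\min\{1,E_T\}$. The error is $1-o(1)$ if in addition $E_T\to\infty$.
\item[(iii)] A first-order sampler of width $\exp(C(1+E_{T-1}^2)\log d)$ has TV error at most $0.01$.
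\end{enumerate}
\end{theorem}

Take $n=d^\nu$. As $\nu$ decreases through $p^T/(p^T-1)$, the optimal width at depth $T$ jumps from polynomial to $\exp(\widetilde\Theta(E_{T-1}^2))$, where $E_{T-1}$ is a positive power of $d$. With a bounded third derivative ($p=2$), the thresholds for $T=1,2,3,\ldots$ are $n=d^2,d^{4/3},d^{8/7},\ldots$. The one-round error $E_1=d/\sqrt n$ is the rate known for the Laplace approximation \cite{Kat}. By (ii), no nonadaptive sampler with $e^{cd}$ queries improves on this rate over $\cV^2_{d,n}$.

\paragraph{Open questions.}
At an integer $w\ge2$, Theorem \ref{thm:stair} only places the depth between two adjacent steps, and we do not know the shape of the transition at widths $d^{w+o(1)}$. Our hard instances use compactly supported cutoffs, so they do not cover the analytic class $s=1$. We have also made no attempt to optimize the dependence on $\kappa$ or to tolerate noisy answers.

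\subsection{Related work}

\paragraph{Parallel log-concave sampling.}
Picard-type methods achieve polylogarithmic depth \cite{SL,ACV} and logarithmic depth \cite{ZS}. Mahajan et al.\ \cite{MZLL} use higher-order Langevin dynamics to reduce the width while keeping the depth polylogarithmic. The closest work to ours is \cite{Dog}, from which we take the query model and the question of trading depth for width. In the proportional regime with $w>1$, these works give $O(\log d)$ rounds for our classes. We know of no earlier lower bound for them that grows with $d$ at constant error.

\paragraph{Newton's method along a trajectory.}
Solving a recursion by Newton's method on its whole trajectory is an established technique \cite{BZ,DEER,Gon}, and Zoltowski et al.\ \cite{Zol} apply it to Markov chain Monte Carlo. Our sampler is a higher-order version of this idea. What we add is a dimension-free analysis in total variation, together with a way to share derivative information between time steps so that the width matches the lower bound.

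\paragraph{Lower bounds with higher-order smoothness.}
In optimization, Arjevani, Shamir and Shiff \cite{ASS} prove a lower bound for deterministic second-order methods that includes the doubly logarithmic term of Newton's method. Garg et al.\ \cite{GKNS} treat parallel randomized methods for smooth convex functions of every order. Section \ref{sec:gates} belongs to this line of zero-chain arguments \cite{Nem,CDHS}, and its first gate is the hidden-rotation gate of \cite{Dog}. Section \ref{sec:tensor} is instead an algebraic form of pointer chasing \cite{NW}. Its analysis uses Gaussian conditioning, as in \cite{Bol,SAR}.

\paragraph{Laplace approximation.}
Katsevich \cite{Kat} shows, under regularity conditions, that the TV error of the Laplace approximation scales as $d/\sqrt n$, and that $d^2\ll n$ is necessary for it in general. That lower bound concerns one particular approximation. Theorem \ref{thm:fixed}(ii) concerns all algorithms of a given depth and width.

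\subsection{Statement of AI usage}
This paper, including its proofs, was written by an AI system (Claude).

\section{Proof ideas and intuition}

\paragraph{The order of convergence that a given width can buy.}
Fix the noise of a Langevin chain, and suppose that we know its trajectory within distance $\rho\sqrt d$. About $d^{q-1}$ gradient queries near a point determine the Taylor polynomial of $\nabla V$ of degree $q-1$. In the proportional regime, running the chain with these polynomials as its drift reduces $\rho$ to $O(\rho^q)$. Width $d^w$ affords $q=\lceil w\rceil$, and reaching $\rho\ll d^{-1/2}$ then takes $\log_q\log d+O(1)$ rounds.

\paragraph{Chasing a pointer through random tensors.}
For the converse, we arrange the coordinates in blocks so that a typical sample, divided by $\sqrt d$, satisfies $x_j\approx\epsilon P_j(x_{j-1})$. Here $P_j$ is a random polynomial map of degree $q$. The norm of $x_j$ decays like $\exp(-\Theta(q^j))$, so about $\log_q\log d$ blocks stand out from the noise. The direction of each block acts as a pointer into the next map. With far fewer than $d^q$ queries, a sampler knows almost nothing about the value of $P_j$ in a fresh random direction. We show that the $j$th pointer is still nearly uniform after round $j$, although the sampler has been measuring all the maps throughout.

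\paragraph{Gates at decreasing scales.}
To defeat all-order queries we return to flat gates. A gate of length $a$ can switch on a displacement of size $a'$ in a new hidden direction, at a cost of about $a'a^{1-k}$ in the $k$th derivative. The smoothness class therefore dictates how fast the scales must shrink. For $\cV^p_{d,n}$ this gives the recursion \eqref{eq:Et}, and for the Gevrey class it gives a tower of exponentials. These match the error recursions of the sampler.

\section{Setting}

\subsection{Notation}
Put $\alpha:=1-\delta$. The letters $c,C$ denote positive constants that may change from line to line, and $d$ is always taken large enough. The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal, so $[f]_k$ is the supremum of $|\partial_t^kf(z+tv)|$ at $t=0$ over all $z$ and unit $v$.

Besides Pinsker's inequality and concentration of Gaussian norms, we use two standard facts. If $u$ is uniform on the unit sphere of $\R^m$ and $e$ is a unit vector, then \cite{Tko}
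\begin{equation}\label{eq:cap}
\P(\la u,e\ra\ge t)\le e^{-mt^2/2}\qquad(t\ge0).
\end{equation}
If $\nabla^2V\succeq aI$, then $\pi_V$ satisfies the Poincar\'e and log-Sobolev inequalities \cite{BGL}
\begin{equation}\label{eq:lsi}
\operatorname{Var}_{\pi_V}f\le\frac1a\E_{\pi_V}\|\nabla f\|^2,\qquad
\KL(\pi_G\|\pi_V)\le\frac1{2a}\E_{\pi_G}\|\nabla V-\nabla G\|^2.
\end{equation}

Fix $\sigma\in(1,s)$, taking $s=2$ in statements that do not involve $s$. Gevrey cutoffs of order $\sigma$ exist \cite[Sections 1.3--1.4]{Hor}. We can therefore fix $B\ge1$ and functions $\chi,g,\psi\in C^\infty(\R)$ whose $k$th derivatives are bounded by $B^{k+1}(k!)^\sigma$ for all $k\ge0$, such that
\begin{itemize}
\item $\chi=1$ on $(-\infty,4]$ and $\chi=0$ on $[5,\infty)$;
\item $g=0$ on $(-\infty,1/4]$ and $g=1$ on $[1/2,\infty)$;
\item $\psi(t)=t$ on $[-2,2]$.
\end{itemize}
Call a smooth function $f$ of one variable \emph{$(A,b)$-tame} if $|f^{(k)}(0)|\le Ab^k(k!)^\sigma$ for all $k\ge0$.

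\begin{lemma}\label{lem:tame}
The product of an $(A,b)$-tame and an $(A',b')$-tame function is $(AA',b+b')$-tame. If $f\in\{\chi,g,\psi\}$, $|c_1|\le b$ and $|c_2|\le b^2$, then $t\mapsto f(c_0+c_1t+c_2t^2)$ is $(B,2Bb)$-tame.
\end{lemma}
\begin{proof}
The first claim follows from Leibniz's rule and $i!(k-i)!\le k!$. In the second, the $k$th derivative at $0$ is $k!\sum_{k/2\le l\le k}\frac{f^{(l)}(c_0)}{l!}\binom{l}{k-l}c_1^{2l-k}c_2^{k-l}$, and the binomial coefficients sum to at most $2^k$.
\end{proof}

\subsection{Query model}
We use \cite[Definition 3.1]{Dog} with deterministic budgets. Each batch of queries, and the output $Z$, is a measurable function of a random seed and the earlier answers. We may assume that these rules are defined, and respect the budgets, on every conceivable history. A sampler can then be run on inadmissible potentials, with no guarantee on its output. All-order samplers need only succeed on the $C^\infty$ members of a class, so $\D_\infty\le\D_1$. We write $\mathcal A^V$ for the output law of a sampler $\mathcal A$ on $V$.

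\section{Lower bound for gradient queries}\label{sec:tensor}

Fix $\kappa,\lambda,p,s$ and $\theta\in(0,1)$. Let $q\ge2$ and $r\ge1$ be integers with
\begin{equation}\label{eq:qr}
q^{r+1}\le c_*\log d,
\end{equation}
where $c_*\in(0,1]$ is a constant chosen in Lemma \ref{lem:tensorprops}. We will show that $r$ rounds of width $d^{\theta q}$ are not enough. All constants and $o(1)$ terms in this section are uniform in $q$ and $r$.

\subsection{Hard instances via random tensors}

\paragraph{Defining the pointers.}
Set
\[
b:=\lceil d^{(1+\theta)/2}\rceil,\qquad m:=qb,\qquad N:=b^q.
\]
Split each $x\in\R^m$ into parts $x^1,\ldots,x^q\in\R^b$. When all parts are nonzero, define the unit vector
\[
\phi(x):=\frac{x^1}{\|x^1\|}\otimes\cdots\otimes\frac{x^q}{\|x^q\|}\in\R^N.
\]
Let $v_0\in\R^m$ and $A_1,\ldots,A_r\in\R^{m\times N}$ have independent $\cN(0,1/m)$ entries, and define
\[
v_j:=A_j\phi(v_{j-1}),\qquad u_j:=\frac{v_j}{\|v_j\|},\qquad P_j(x):=q^{q/2}A_j(x^1\otimes\cdots\otimes x^q).
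\]
Every $v_j$ has law $\cN(0,I/m)$, and $P_j(u_{j-1})$ is a positive multiple of $u_j$.

\paragraph{Defining the potential.}
Write $\zeta:=z/\sqrt d=(y,x_0,\ldots,x_r)$, where $x_j\in\R^m$ and $y$ holds the other $d-(r+1)m$ coordinates. For a small constant $\epsilon_0$, put $\epsilon:=\epsilon_0/(6q4^q)$ and
\begin{align}
Q(\zeta)&:=\big(0,\ \|y\|^2u_0,\ P_1(x_0),\ \ldots,\ P_r(x_{r-1})\big),\notag\\
H(\zeta)&:=\tfrac12\|\zeta-\epsilon Q(\zeta)\|^2-\tfrac12\|\zeta\|^2,\notag\\
V(z)&:=\tfrac12\|z\|^2+d\,\chi(\|\zeta\|^2)H(\zeta).\label{eq:tensorV}
\end{align}
The test set is $S:=\{z:\la x_r,u_r\ra>\|x_r\|/2\}$. Apart from the cutoff, $\pi_V$ is a triangular image of a Gaussian, so later blocks do not disturb the law of earlier ones. This leads to the following properties, proved in Appendix \ref{app:tensor}.

\begin{lemma}[Properties of $V$ and $S$]\label{lem:tensorprops}
If $\epsilon_0$ and $c_*$ are small enough, then with probability $1-o(1)$ we have $V\in\cV^p_{d,\lambda d}\cap\cG^s_{d,\lambda d}$ and $\pi_V(S)\ge1-o(1)$.
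\end{lemma}

\subsection{Derivation of lower bound}

\begin{lemma}[One pointer per round]\label{lem:pointer}
Let $Z$ be the output on \eqref{eq:tensorV} of a first-order sampler of depth $r$ and width $W\le d^{\theta q}$. Then $\P(Z\in S)=o(1)$, where the probability is over the instance and the seed.
\end{lemma}

\begin{proof}
\emph{Queries are linear measurements.} A \emph{measurement} of $A_j$ is its Frobenius inner product with a chosen matrix. We have $\nabla H=-\epsilon Q-\epsilon\,DQ^\top(\zeta-\epsilon Q)$. The answer at $z$ is therefore determined by $z$, $u_0$ and the vectors
\[
P_j(x_{j-1}),\qquad DP_j(x_{j-1})^\top\big(x_j-\epsilon P_j(x_{j-1})\big)\qquad(1\le j\le r).
\]
The first vector consists of $m$ measurements of $A_j$. Once it is known, the second consists of $m$ further measurements of $A_j$. The choice of these $2m$ measurements depends only on $z$ and $A_j$.

Let $\cF_0$ be generated by the seed. For $1\le t\le r$, let $\cF_t$ be generated by $\cF_{t-1}$, by $v_0,A_1,\ldots,A_{t-1}$, and by all measurements arising in round $t$. Then $v_{t-1}$ and the history through round $t$ are $\cF_t$-measurable. Let $\Pi_t$ be the orthogonal projection of $\R^{m\times N}$ onto the span of the matrices used to measure $A_t$ in rounds $1,\ldots,t$. Its rank is at most $2mWr$. It is $\cF_t$-measurable, and it is also measurable with respect to $\cF_{t-1}\vee\sigma(A_t)$.

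\emph{A fresh copy of the pointer.} The information in $\cF_t$ can be exposed one linear functional at a time. Each functional involves just one of $v_0,A_1,\ldots,A_r$ and is selected using the seed and the values already exposed. Apply Gaussian conditioning at each exposure. It follows that, given $\cF_t$, the matrices $A_t,\ldots,A_r$ are independent, $\Pi_tA_t$ is known, and $(I-\Pi_t)A_t$ is centered Gaussian with covariance $(I-\Pi_t)/m$.

Let $A_t'$ be a copy of $A_t$ independent of everything else. Define $\tilde v_0:=v_0$ and
\[
\tilde v_t:=\big((I-\Pi_t)A_t+\Pi_tA_t'\big)\phi(v_{t-1}).
\]
For $0\le t\le r$, the vector $\tilde v_t$ has law $\cN(0,I/m)$ and is independent of $\cF_t\vee\sigma(A_{t+1},\ldots,A_r)$. We claim that $\Delta_t:=\E\|v_t-\tilde v_t\|^2$ remains small.

With $e_1,\ldots,e_m$ the standard basis, define a symmetric $N\times N$ matrix $M_t$ by
\[
\la a,M_ta\ra:=\frac1m\sum_{i=1}^m\|\Pi_t(e_ia^\top)\|_F^2.
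\]
Then $0\preceq M_t\preceq I$ and $\operatorname{tr}M_t=\operatorname{rank}(\Pi_t)/m\le2Wr$. Given $\cF_t$, only the common term $((I-\Pi_t)A_t)\phi(v_{t-1})$ contributes to the expected inner product of $v_t$ and $\tilde v_t$. Thus
\[
\E[\la v_t,\tilde v_t\ra\mid\cF_t]=1-\la\phi(v_{t-1}),M_t\phi(v_{t-1})\ra.
\]
Since $\E\|v_t\|^2=\E\|\tilde v_t\|^2=1$, we obtain
\begin{align}
\Delta_t&=2\,\E\la\phi(v_{t-1}),M_t\phi(v_{t-1})\ra\notag\\
&\le4\,\E\la\phi(\tilde v_{t-1}),M_t\phi(\tilde v_{t-1})\ra+4\,\E\|\phi(v_{t-1})-\phi(\tilde v_{t-1})\|^2.\label{eq:Delta}
\end{align}

\emph{Solving the recursion.} The matrix $M_t$ is $\cF_{t-1}\vee\sigma(A_t)$-measurable, hence independent of $\tilde v_{t-1}$. The vector $\phi(\tilde v_{t-1})$ is a tensor product of independent uniform unit vectors, so its second moment matrix is $I/N$. The first term in \eqref{eq:Delta} is therefore at most $8Wr/N\le8r\,d^{-(1-\theta)}$.

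For the second term, suppose that all parts of $v$ have norm at least $1/(2\sqrt q)$. Replacing one tensor factor at a time gives
\[
\|\phi(v)-\phi(\tilde v)\|\le\sum_{i=1}^q\frac{2\|v^i-\tilde v^i\|}{\|v^i\|}\le4q\|v-\tilde v\|.
\]
The supposition fails for $v_{t-1}$ with probability at most $qe^{-cb}$. Hence
\[
\Delta_t\le64q^2\Delta_{t-1}+8r\,d^{-(1-\theta)}+16qe^{-cb},\qquad\Delta_0=0.
\]
By \eqref{eq:qr} we have $(64q^2)^r\le q^{8r}\le(\log d)^8$, and so $\Delta_r=o(1)$.

Finally, let $e$ be the direction of the last block of $Z$, with $e=0$ if that block vanishes. It is $\cF_r$-measurable and thus independent of $\tilde v_r$. Therefore $\E\la e,v_r\ra^2\le2/m+2\Delta_r=o(1)$. If $Z\in S$ then $\la e,v_r\ra>\|v_r\|/2$, while $\|v_r\|\to1$ in probability. This proves the lemma.
\end{proof}

\begin{proposition}[Lower bound, gradient queries]\label{prop:tensor}
Fix $\kappa,\lambda,p,s,\theta$. Uniformly over integers $q\ge2$,
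\[
\D_1\big(\cV^p_{d,\lambda d}\cap\cG^s_{d,\lambda d},\,d^{\theta q}\big)\ge\frac{\log\log d}{\log q}-O(1).
\]
\end{proposition}
\begin{proof}
Take $r:=\lfloor\log_q(c_*\log d)\rfloor-1$. There is nothing to prove if $r<1$. Otherwise, let $\mathcal A$ have depth $r$ and width $d^{\theta q}$. Conditionally on the event of Lemma \ref{lem:tensorprops}, the mean of $\pi_V(S)-\mathcal A^V(S)$ is $1-o(1)$ by Lemma \ref{lem:pointer}. So some admissible $V$ has $\TV(\mathcal A^V,\pi_V)\ge1-o(1)$.
\end{proof}

\section{Lower bounds for queries of all orders}\label{sec:gates}

\subsection{Hard instances via zero-chains}

Let $1\le r\le\log d$, and take scales
\begin{equation}\label{eq:scales}
a_0=\sqrt d,\qquad0<a_j\le c_0a_{j-1}\quad(1\le j\le r),
\end{equation}
where $c_0\le1/2$ is a small constant. In this section $z$ consists of blocks $y,y'\in\R^{m_0}$ with $m_0:=\lfloor d/4\rfloor$, blocks $x_1,\ldots,x_r\in\R^m$ with $m:=\lfloor d/(2r)\rfloor$, and any remaining coordinates. Independently draw a Haar orthogonal matrix $U$ on $\R^{m_0}$ and uniform unit vectors $u_1,\ldots,u_r\in\R^m$. With $\vartheta:=\delta/4$, define the gate variables
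\[
\Gamma_0:=\frac{\la y',Uy\ra}{\vartheta m_0},\qquad\Gamma_j:=\frac{\la u_j,x_j\ra}{a_j}\quad(j\ge1).
\]
The potential is $V:=V_0-F$, where $F:=\sum_{j=1}^rF_j$ and
\begin{align*}
V_0(z)&:=\tfrac12\|z\|^2-\vartheta\la y',Uy\ra+\tfrac12\vartheta^2\|y\|^2,\\
F_j(z)&:=a_ja_{j-1}\,\chi(\|z\|^2/d)\,g(\Gamma_{j-1})\,\psi\big(\la u_j,x_j\ra/a_{j-1}\big).
\end{align*}
We compare it with the quadratic $G:=V_0-\sum_ja_j\la u_j,x_j\ra$. Under $\pi_G$, the vectors $y$, $y'-\vartheta Uy$ and $x_j-a_ju_j$ are independent standard Gaussians. The next lemma is proved in Appendix \ref{app:gates}.

\begin{lemma}[Properties of $V$]\label{lem:gateprops}
If $c_0$ is small enough, then every realization of $V$ is $C^\infty$ and satisfies Assumption \ref{ass:base}. Moreover, $\TV(\pi_V,\pi_G)\le Cd\exp(-ca_{r-1}^2)$, and there is a constant $C_2$ such that
\begin{equation}\label{eq:gatederiv}
[F]_k\le C_2^k(k!)^\sigma\max_{1\le j\le r}a_ja_{j-1}^{1-k}\qquad(k\ge2).
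\end{equation}
\end{lemma}

\subsection{Derivation of lower bounds}

Let $\Phi$ be the standard normal distribution function.

\begin{proposition}[Parameterized lower bound, all orders]\label{prop:gates}
Every all-order sampler $\mathcal A$ of depth $r$ and width $W\ge1$ satisfies
\[
\E\,\TV(\mathcal A^V,\pi_V)\ge\max\big\{\Phi(a_r)-\tfrac12,\ 1-2e^{-a_r^2/32}\big\}-CWd\exp(-ca_{r-1}^2/r).
\]
\end{proposition}
\begin{proof}
Write $u_0:=U$. Consider an auxiliary run, with the same seed, in which round $t$ is answered using $V_0-\sum_{j<t}F_j$. Its round-$t$ queries are independent of $u_j$ for every $j\ge t-1$, and its output is independent of $u_r$.

Fix such a query $z$ and $t-1\le j\le r-1$. By \eqref{eq:cap}, the probability that $\|z\|^2<5d$ and $\Gamma_j>1/4$ is at most $e^{-cd}$ if $j=0$, and at most $\exp(-ma_j^2/(160d))$ if $j\ge1$. So none of these events occurs, except with probability $Wr^2\exp(-ca_{r-1}^2/r)$. In that case, for each $t$, the functions $F_t,\ldots,F_r$ vanish with all their derivatives at the round-$t$ queries. By induction on $t$, the auxiliary and true runs then coincide.

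We now use two test sets. The set $\{\la u_r,x_r\ra>0\}$ has $\pi_G$-measure $\Phi(a_r)$, and it contains the auxiliary output with probability at most $1/2$. The set $\{\la u_r,x_r\ra>a_r/2,\ \|x_r\|\le2\sqrt m\}$ has $\pi_G$-measure at least $1-e^{-a_r^2/8}-e^{-m/2}$. By \eqref{eq:cap}, it contains the auxiliary output with probability at most $e^{-a_r^2/32}$. Lemma \ref{lem:gateprops} transfers both comparisons from $\pi_G$ to $\pi_V$.
\end{proof}

It remains to choose the scales. For finite smoothness, take a small constant $c_1\le c_0$ and
\begin{equation}\label{eq:finitescales}
a_j:=c_1a_{j-1}\min\{1,a_{j-1}/\sqrt n\}^{p-1}.
\end{equation}
Then $a_ja_{j-1}^{1-k}\le c_1n^{1-k/2}$ for $2\le k\le p+1$, so \eqref{eq:gatederiv} gives $V\in\cV^p_{d,n}$.

\begin{corollary}[Asymptotic lower bounds, all orders]\label{cor:gates}
Fix $\kappa,\lambda,p,s,\gamma$. For $W\le\exp(d^{1-\gamma})$,
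\[
\D_\infty(\cV^p_{d,\lambda d},W)\ge\log_p\log d-O(1),\qquad\D_\infty(\cG^s_{d,\lambda d},W)\ge\log^*d-O(1).
\]
\end{corollary}
\begin{proof}
Put $\rho_j:=a_j/\sqrt d$. Proposition \ref{prop:gates} gives error $1-o(1)$ whenever $\rho_r\ge d^{-\gamma/4}$. Under \eqref{eq:finitescales} we have $\rho_j\ge c\rho_{j-1}^p$, so $\log(1/\rho_r)\le Cp^r$. We may thus take $r=\log_p\log d-O(1)$.

For the Gevrey class, put $\beta:=1/(s-\sigma)$ and $\rho_j:=\exp(-C_3\rho_{j-1}^{-\beta})$. By \eqref{eq:gatederiv}, membership in $\cG^s_{d,\lambda d}$ follows from
\[
\rho_j\rho_{j-1}\big(C_2\sqrt\lambda/\rho_{j-1}\big)^k\le\lambda(k!)^{1/\beta}\qquad(k\ge3).
\]
Since $x^k\le(k!)^{1/\beta}\exp(x^\beta/\beta)$ for $x\ge0$, both this and \eqref{eq:scales} hold for a large constant $C_3$. The numbers $y_j:=\rho_j^{-2\beta}$ satisfy $y_j=\exp(2\beta C_3\sqrt{y_{j-1}})\le\exp(\max\{y_{j-1},C\})$. Hence $y_r\le\log d$ for some $r=\log^*d-O(1)$, which suffices.
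\end{proof}

\section{Upper bounds and proofs of the main theorems}

\subsection{Approximating a Langevin trajectory}

Let $V$ satisfy Assumption \ref{ass:base}, and choose an accuracy $\eta$ with $d^{-O(1)}\le\eta\le10^{-3}$. Draw $X_0\sim\cN(0,I/2)$ and independent standard Gaussians $\xi_k$, and consider the chain
\begin{equation}\label{eq:lmc}
X_{k+1}=X_k-h\nabla V(X_k)+\sqrt{2h}\,\xi_k\qquad(0\le k<K).
\end{equation}
Vempala and Wibisono \cite[Theorem 1]{VW} prove the following for an $L$-smooth target with log-Sobolev constant $\alpha$. If $h\le\alpha/(4L^2)$, then
\[
\KL(\operatorname{Law}X_K\|\pi_V)\le e^{-\alpha hK}\KL(\operatorname{Law}X_0\|\pi_V)+8hdL^2/\alpha.
\]
Here $L=2$, and the initial divergence is at most $\frac d2\log(2/\alpha)$. Take $1/h:=\lceil32d/(\alpha\eta^2)\rceil$. For a suitable $K\ge1/h$ with $Kh=O(\log d)$, we then have $\TV(\operatorname{Law}X_K,\pi_V)\le\eta$.

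Let $\cE(a)$ be the event that $\|X_0\|\le\sqrt d$ and $\|\xi_k+\cdots+\xi_{l-1}\|\le a\sqrt{(l-k)d}$ whenever $0<l-k\le1/h$. A union bound gives $\P(\cE(2))\ge1-\eta$. We show in Appendix \ref{app:path} that on $\cE:=\cE(3)$,
\begin{equation}\label{eq:path}
\|X_k\|\le C_0\sqrt d,\qquad\|X_l-X_k\|\le C_0\sqrt{(l-k)hd}\quad(0\le l-k\le1/h),
\end{equation}
for a constant $C_0$. The sampler draws $X_0$ and all the $\xi_k$ at the outset. It then refines an approximation of the whole trajectory in each round.

\begin{definition}
A sequence is \emph{adapted} if its $k$th term is a function of $X_0,\xi_0,\ldots,\xi_{k-1}$. An adapted sequence $\bar X$ is \emph{$R$-close} if $\max_k\|\bar X_k-X_k\|\le R$ on $\cE$. It is an \emph{$R$-path} if, in addition, $\bar X_0=X_0$ and
\[
\bar X_{k+1}=\bar X_k-h\nabla V(\bar X_k)+he_k+\sqrt{2h}\,\xi_k
\]
for an adapted sequence $e_k$ with $\max_k\|e_k\|\le R$ on $\cE$.
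\end{definition}

By \eqref{eq:path}, the zero sequence is $C_0\sqrt d$-close. This is our starting point.

\begin{lemma}[One round]\label{lem:round}
Suppose that the sampler holds an $R$-close sequence $\bar X$, where $R>0$.
\begin{enumerate}
\item[(i)] (Picard round.) One round of $K$ gradient queries produces a $\delta R$-close sequence.
\item[(ii)] (Taylor round.) Let $q\ge2$ and $1\le\ell\le1/h$ be integers, and let $[V]_{q+1}\le M$. Suppose that
\[
R':=\frac{3MR}{\alpha}\Big(4R+C_0\sqrt{(\ell-1)hd}\Big)^{q-1}\le R.
\]
Then one round of at most $K+\lceil K/\ell\rceil(d+1)^{q-1}$ gradient queries produces an $R'$-path. With all-order queries, $K$ queries suffice.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases we build surrogate gradients $G_k$ from the answers. With no further queries, we then compute $\hat X_0:=X_0$ and $\hat X_{k+1}:=\hat X_k-hG_k(\hat X_k)+\sqrt{2h}\,\xi_k$.

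For (i), take $G_k(x):=\nabla V(\bar X_k)+x-\bar X_k$. The map $x\mapsto x-\nabla V(x)$ is $\delta$-Lipschitz. So on $\cE$ we have $\|\hat X_{k+1}-X_{k+1}\|\le(1-h)\|\hat X_k-X_k\|+h\delta R$, and the claim follows by induction.

For (ii), put $k':=\ell\lfloor k/\ell\rfloor$ and $\Lambda:=4R+C_0\sqrt{(\ell-1)hd}$. For each of the $\lceil K/\ell\rceil$ values of $k'$, we find a polynomial map $P_{k'}$ such that
\begin{equation}\label{eq:model}
\|DP_{k'}(x)-\nabla^2V(x)\|_{\rm op}\le\tfrac32M\Lambda^{q-1}\qquad(\|x-\bar X_{k'}\|\le\Lambda).
\end{equation}
The Taylor polynomial of $\nabla V$ at $\bar X_{k'}$ of degree $q-1$ satisfies this with $1$ in place of $\frac32$, and an all-order query returns it.

With gradient queries, we instead interpolate $\nabla V$ by a polynomial map of degree $q-1$ at the points $\bar X_{k'}+\tau\mathbf i$. Here $\mathbf i$ ranges over the multi-indices with $|\mathbf i|\le q-1$. These at most $(d+1)^{q-1}$ points determine such a map uniquely. At each of them, the interpolant differs from the Taylor polynomial by $O_q(M\tau^q)$. For $\tau\le1$, the coefficients of the difference, expanded about $\bar X_{k'}$, are therefore $O_{d,q}(M\tau)$. So \eqref{eq:model} holds for some $\tau$ depending only on $d,q,\Lambda$.

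In the same round we query every $\bar X_k$, and we set
\[
G_k(x):=\nabla V(\bar X_k)+P_{k'}(x)-P_{k'}(\bar X_k).
\]
Since $k'\le k$, both $\hat X_k$ and $e_k:=\nabla V(\hat X_k)-G_k(\hat X_k)$ are adapted. Work on $\cE$, and assume inductively that $\|\hat X_k-X_k\|\le R'$. Then $\|\hat X_k-\bar X_k\|\le2R$. By \eqref{eq:path}, the segment from $\bar X_k$ to $\hat X_k$ lies within distance $\Lambda$ of $\bar X_{k'}$. Integrating \eqref{eq:model} along it gives $\|e_k\|\le\alpha R'$. The map $x\mapsto x-h\nabla V(x)$ is $(1-\alpha h)$-Lipschitz, so
\[
\|\hat X_{k+1}-X_{k+1}\|\le(1-\alpha h)R'+h\alpha R'=R'.\qedhere
\]
\end{proof}

The next lemma turns an accurate path into an accurate sample. Its proof is in Appendix \ref{app:tv}.

\begin{lemma}[From paths to samples]\label{lem:tv}
Let $\hat X$ be an $R$-path.
\begin{enumerate}
\item[(i)] $\TV(\operatorname{Law}\hat X_K,\pi_V)\le3R+2\eta$.
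\item[(ii)] If $R\le\sqrt d$, then $J$ independent copies of $\hat X$ and one further round of $JK$ gradient queries yield a sample with TV error at most $J^{-1/2}\exp(KhR^2/4)+2\eta$.
\end{enumerate}
\end{lemma}

\subsection{Counting the rounds}

Unless stated otherwise, we take $\eta=10^{-3}$, so that $K=O(d\log d)$. By Lemma \ref{lem:tv}(i), it is then enough to produce a $10^{-3}$-path. We write $\rho:=R/\sqrt d$ and $\rho':=R'/\sqrt d$. A bounded number of Picard rounds brings $\rho$ below any given constant.

\begin{proof}[Proof of Theorem \ref{thm:stair}]
Let $q:=\lceil w\rceil$ for the Gevrey class and $q:=\min\{p,\lceil w\rceil\}$ for $\cV^p_{d,\lambda d}$. If $q=\lceil w\rceil$, the lower bound is Proposition \ref{prop:tensor} with $\theta=w/q<1$. Otherwise $q=p$, and it is Corollary \ref{cor:gates}.

For the upper bound, put $\iota:=\frac12\min\{1,w-q+1\}>0$ and use Taylor rounds with $\ell:=\lceil d^{1-\iota}\rceil$. Every round has width $O(d^{q-1+\iota}\log d)\le d^w$. Since $M=O(d^{-(q-1)/2})$, Lemma \ref{lem:round}(ii) gives
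\[
\rho'\le C_4^{q-1}\rho\,\max\{\rho,d^{-\iota/2}\}^{q-1}
\]
for a constant $C_4\ge1$. Begin with Picard rounds until $C_4\rho\le1/e$. As long as $\rho\ge d^{-\iota/2}$, we have $C_4\rho'\le(C_4\rho)^q$, so this phase lasts at most $\log_q\log d+1$ rounds. Each later round multiplies $\rho$ by at most $C_4d^{-\iota/2}$, and $O(1)$ of them finish the task.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
Part (i) follows from Corollary \ref{cor:gates} and from Theorem \ref{thm:stair} with $w=p-\frac12$.

For (ii), the lower bounds follow from Corollary \ref{cor:gates} and from Proposition \ref{prop:tensor} with $\theta=\frac12$ and $q=\lceil2w\rceil$. For the upper bounds, use $\ell=1$ and $M=((q+1)!)^s(\lambda d)^{-(q-1)/2}$. As $(q+1)!\le(2q)^q$, this gives $\rho'\le(Cq^s\rho)^q$ with $C$ independent of $q$. In each round choose
\[
q:=\min\{\bar q,\lfloor\rho^{-1/(3s)}\rfloor\},\qquad\bar q:=\min\{\lfloor w\rfloor-1,\lceil\log d\rceil\}.
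\]
The width is $O(Kd^{q-1})\le d^w$. With all-order queries we take $\bar q:=\infty$ instead, and the width is $K$.

Once $\rho$ is below a small constant, we have $q\ge4$ and $\rho'\le\rho^{q/2}$. We stop when $\rho\le1/d$. A round with $q<\bar q$ takes $y:=\rho^{-1/(6s)}$ to at least $y^{y^2/4}\ge e^y$, so there are at most $\log^*d+O(1)$ such rounds. A round with $q=\bar q$ multiplies $\log(1/\rho)$ by at least $\bar q/2$, so there are $O(1+\log\log d/\log w)$ of those.

For (iii), $O(1+\log(d/n))$ Picard rounds give $R\le c\sqrt n$. Taylor rounds with $q=p$ and $\ell=1$ have width at most $d^{p+1}$ and satisfy $R'/\sqrt n\le C(R/\sqrt n)^p$, so $O(\log\log d)$ of them suffice.

Conversely, $\cV^p_{d,d}\subseteq\cV^p_{d,n}$, so (i) gives the lower bound $\Omega(\log\log d)$. Next take the scales \eqref{eq:finitescales} and $r:=\lfloor\log(d/n)/(4\log(1/c_1))\rfloor$, assuming that $r\ge1$. Then $a_j=c_1^j\sqrt d\ge(nd)^{1/4}\ge\max\{\sqrt n,d^{1/4}\}$ for all $j\le r$. Proposition \ref{prop:gates} therefore rules out depth $r$ at width $d^w$.
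\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Start from the zero sequence and use only Taylor rounds, with $q=p$ and $\ell=1$. Then $R'=Cn^{-(p-1)/2}R^p$, which is at most $R$ because $n/d\to\infty$. By \eqref{eq:Et}, after $t$ rounds we hold an $O(E_t)$-path, for $1\le t\le T$. Note also that $E_T\ge d^{-O(1)}$, since $n\le d^\nu$.

Part (i) now follows from Lemma \ref{lem:tv}(i) with $\eta:=\min\{E_T,10^{-3}\}$.

For (iii) with $T\ge2$, we have $E_{T-1}=o(\sqrt d)$. Take $\eta=10^{-3}$, run $J=\exp(O(1+E_{T-1}^2\log d))$ copies for $T-1$ rounds, and apply Lemma \ref{lem:tv}(ii). For $T=1$, rejection sampling from $\cN(0,I/\alpha)$ accepts with probability at least $\kappa^{-d/2}$. So one batch of size $\exp(O(d))$ suffices, as observed in \cite{Dog}.

For (ii), use the scales \eqref{eq:finitescales} with $r=T$. Since $n\ge d$, they satisfy $a_t\asymp E_t$ for $t\le T$. If $c$ is small and $C$ is large in the statement of (ii), then the last term in Proposition \ref{prop:gates} is $o(\min\{1,E_T\})$. Both claims follow, because $\Phi(a)-\frac12\asymp\min\{1,a\}$ for $a>0$.
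\end{proof}

\appendix

\section{Proofs for the lower bounds}

\subsection{Proof of Lemma \ref{lem:tensorprops}: the tensor instances}\label{app:tensor}

\paragraph{A good event.}
With probability $1-o(1)$, for all $i,j$ and all $x\in\R^m$,
\begin{equation}\label{eq:good}
\frac1{2\sqrt q}\le\|v_j^i\|\le\frac2{\sqrt q},\qquad\|A_j(x^1\otimes\cdots\otimes x^q)\|\le5q\prod_{l=1}^q\|x^l\|.
\end{equation}
The first statement is chi-square concentration with $b$ degrees of freedom. For the second, take a $1/(2q)$-net of the unit sphere of $\R^b$ with at most $(5q)^b$ points. The multilinear norm is at most twice the maximum over $q$-tuples of net points. Each tuple is sent to an $\cN(0,I/m)$ vector, whose norm exceeds $1+2q$ with probability at most $e^{-2q^2m}$. The failure probability is thus at most $r(5q)^me^{-2q^2m}=o(1)$. From now on we assume \eqref{eq:good} and take $\epsilon_0\le1/2$.

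\paragraph{Regularity.}
For a polynomial in $t$ with scalar or vector coefficients, let $|\cdot|_1$ be the sum of the norms of its coefficients. By \eqref{eq:good} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:coef}
|P_j(x+tv)|_1\le5q\,q^{q/2}\prod_i(\|x^i\|+\|v^i\|)\le5q(\|x\|+\|v\|)^q.
\end{equation}
Let $\|\zeta\|^2\le5$, and let $v\in\R^d$ be a unit vector. Sum \eqref{eq:coef} over the blocks, using that the $\ell_q$ norm is at most the $\ell_2$ norm. This gives $|Q(\zeta+tv)|_1\le16+5q4^q\le6q4^q$. Consequently $|H(\zeta+tv)|_1\le4\epsilon_0+\epsilon_0^2/2\le5\epsilon_0$, and $t\mapsto H(\zeta+tv)$ is $(5\epsilon_0,1)$-tame.

By Lemma \ref{lem:tame}, the function $t\mapsto\chi(\|\zeta+tv\|^2)$ is $(B,10B)$-tame. The cutoff vanishes near every $\zeta$ with $\|\zeta\|^2>5$. Hence
\[
\big[V-\tfrac12\|\cdot\|^2\big]_k\le5B\epsilon_0(11B)^k(k!)^\sigma d^{1-k/2}\qquad(k\ge2).
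\]
Also $H(\zeta)=O(\|\zeta\|^3)$ at the origin, so $V(0)=0$ and $\nabla V(0)=0$. Since $\sigma<s$, a small enough $\epsilon_0$ ensures that $V\in\cV^p_{d,\lambda d}\cap\cG^s_{d,\lambda d}$ and $\nabla^2V\succeq I/2$.

\paragraph{The noiseless orbit.}
Define $\bar x_0:=\epsilon u_0$ and $\bar x_j:=\epsilon P_j(\bar x_{j-1})$. Each $\bar x_j$ is a positive multiple of $u_j$. By \eqref{eq:coef}, the map $\epsilon P_j$ is $\frac12$-Lipschitz on the unit ball, so $\|\bar x_j\|\le\epsilon2^{-j}$. In the other direction, \eqref{eq:good} gives
\[
\|P_j(u_{j-1})\|=q^{q/2}\|v_j\|\prod_i\|u_{j-1}^i\|\ge4^{-q}/2.
\]
So there is a constant $C_1$ with $\|\bar x_0\|\ge e^{-C_1q}$ and $\|\bar x_j\|\ge e^{-C_1q}\|\bar x_{j-1}\|^q$. For small enough $c_*$, \eqref{eq:qr} then yields
\[
\|\bar x_r\|\ge\exp(-2C_1q^{r+1})\ge d^{-(1-\theta)/8}.
\]
The noise level $\tau:=2\sqrt{m/d}=O(d^{-(1-\theta)/4}\sqrt{\log d})$ is therefore $o(\|\bar x_r\|)$.

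\paragraph{The target.}
Let $\pi_0$ be the law of $z$ with density proportional to $\exp(-\frac d2\|\zeta-\epsilon Q(\zeta)\|^2)$. The map $\zeta\mapsto\zeta-\epsilon Q(\zeta)$ is a triangular bijection with unit Jacobian. Under $\pi_0$ we thus have
\[
x_0=\epsilon\|y\|^2u_0+\xi_0,\qquad x_j=\epsilon P_j(x_{j-1})+\xi_j,\qquad(y,\xi_0,\ldots,\xi_r)\sim\cN(0,I/d).
\]
Both $(r+1)m/d$ and $d^{-1/2}$ are $o(\tau)$. So with probability $1-o(1)$, we have $|\|y\|^2-1|\le\tau$ and $\max_j\|\xi_j\|\le\tau$. On this event, induction and the Lipschitz bound give $\|x_j-\bar x_j\|\le2\tau$ for all $j$. It follows that $z$ lies in $S$ and in the ball $\mathcal B:=\{\|z\|<2\sqrt d\}$. Hence $\pi_0(S\cap\mathcal B)=1-o(1)$.

Under $\pi_V$, integration by parts gives $d=\E\la z,\nabla V(z)\ra\ge\frac12\E\|z\|^2$, and \eqref{eq:lsi} gives $\operatorname{Var}\|z\|\le2$. Thus $\pi_V(\mathcal B)=1-o(1)$. The cutoff equals $1$ on $\mathcal B$, so $\pi_V(\cdot\mid\mathcal B)=\pi_0(\cdot\mid\mathcal B)$. We conclude that $\pi_V(S)=1-o(1)$.\qed

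\subsection{Proof of Lemma \ref{lem:gateprops}: the gated instances}\label{app:gates}

To prove \eqref{eq:gatederiv}, it suffices to consider $\|z\|^2\le5d$. Let $v$ be a unit vector, let $v_j$ be its $x_j$-block, and put $v_0:=0$. Along the line $z+tv$, the quantities $\|z\|^2/d$ and $\Gamma_0$ are quadratics to which Lemma \ref{lem:tame} applies with $b=C/\sqrt d$. The other arguments in $F_j$ are affine, with slopes at most $\|v_{j-1}\|/a_{j-1}$ and $\|v_j\|/a_{j-1}$. So $t\mapsto F_j(z+tv)$ is $(B^3a_ja_{j-1},\,Cb_j/a_{j-1})$-tame, where
\[
b_j:=\|v_{j-1}\|+\|v_j\|+a_{j-1}/\sqrt d.
\]
We have $\sum_jb_j^2\le16$, and hence $\sum_jb_j^k\le4^k$ for $k\ge2$. Summing over $j$ proves \eqref{eq:gatederiv}, with $C_2$ independent of $c_0\le1/2$.

For small $c_0$ this gives $[F]_2\le\delta/2$. Also $\|\nabla^2V_0-I\|_{\rm op}\le\vartheta+\vartheta^2\le\delta/2$, and $F$ vanishes near the origin. So Assumption \ref{ass:base} holds.

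The potentials $V$ and $G$ agree on the open set
\[
\mathcal O:=\big\{\|z\|^2<4d,\ \ \Gamma_{j-1}>\tfrac12\text{ and }|\la u_j,x_j\ra|<2a_{j-1}\text{ for }1\le j\le r\big\}.
\]
Under $\pi_G$ we have $\|z\|\le\frac54\|\xi\|+\sqrt{d/3}$ for a standard Gaussian $\xi\in\R^d$. Moreover, $\la y',Uy\ra=\vartheta\|y\|^2+\la y'-\vartheta Uy,Uy\ra$ and $\la u_j,x_j\ra\sim\cN(a_j,1)$. Gaussian and chi-square tail bounds therefore give $\pi_G(\mathcal O^c)\le Cr\exp(-ca_{r-1}^2)$.

The field $\nabla F$ is $\frac12$-Lipschitz and vanishes at the origin and outside the ball of radius $\sqrt{5d}$. Thus $\|\nabla V-\nabla G\|\le3\sqrt d$ everywhere. By Pinsker's inequality and \eqref{eq:lsi}, we get $\TV(\pi_V,\pi_G)^2\le\frac{9d}{4\alpha}\pi_G(\mathcal O^c)$, which implies the stated bound.\qed

\section{Proofs for the upper bounds}

\subsection{Proof of (\ref{eq:path}): size and oscillation of the chain}\label{app:path}

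Fix $k$. For $0\le l-k\le1/h$, put $S_l:=\sqrt{2h}(\xi_k+\cdots+\xi_{l-1})$ and $Y_l:=X_l-S_l$. On $\cE$ we have $\|S_l\|\le5\sqrt{(l-k)hd}\le5\sqrt d$. Since $Y_{l+1}=Y_l-h\nabla V(Y_l+S_l)$ and $\nabla V$ is $2$-Lipschitz,
\[
\|Y_{l+1}\|\le(1-\alpha h)\|Y_l\|+10h\sqrt d.
\]
Hence $\|X_l\|\le(1-\alpha h)^{l-k}\|X_k\|+15\sqrt d$. Iterating over windows of $1/h$ steps gives the first bound. The second follows from $\|X_l-X_k\|\le2(l-k)h\max_i\|X_i\|+\|S_l\|$.\qed

\subsection{Proof of Lemma \ref{lem:tv}: changes of measure}\label{app:tv}

We use the discrete Girsanov identities. Let $\theta_k$ be adapted with $\sum_k\|\theta_k\|^2\le A$ surely, and put
\[
\omega:=\exp\Big(-\sum_k\la\theta_k,\xi_k\ra-\frac12\sum_k\|\theta_k\|^2\Big).
\]
Integrating out one $\xi_k$ at a time shows that $\E\omega=1$ and $\E\omega^2\le e^A$. It also shows that, under $\omega\,d\P$, the pair $(X_0,\xi+\theta)$ has the original law of $(X_0,\xi)$. Under $\P$, the chain rule shows that the KL divergence of the law of $(X_0,\xi+\theta)$ from that of $(X_0,\xi)$ is at most $A/2$.

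\textbf{(i).} We move from $X$ to $\hat X$ during the last unit of time, in the manner of shifted composition \cite{AC}. Put
\[
D_k:=\hat X_k-X_k,\qquad t_k:=\max\{0,1-(K-k)h\},\qquad Y_k:=X_k+t_kD_k.
\]
Then $Y_0=X_0$ and $Y_K=\hat X_K$. The sequence $Y$ solves \eqref{eq:lmc} with noise $\xi_k+\sqrt{h/2}\,f_k$, where
\[
f_k:=\nabla V(Y_k)-\nabla V(X_k)+(t_{k+1}D_{k+1}-t_kD_k)/h.
\]
The noise $\xi_k$ cancels in $D_{k+1}$, so $f_k$ is adapted. It vanishes for $k<K-1/h$. On $\cE$ we have $\|D_k\|\le R$ and $\|D_{k+1}-D_k\|\le3hR$, so $\|f_k\|\le6R$.

Take $\theta_k:=\sqrt{h/2}\,f_k\mathbf 1\{\|f_k\|\le6R\}$, for which $A=18R^2$. By Pinsker's inequality, the endpoint of \eqref{eq:lmc} driven by $\xi+\theta$ is within TV distance $3R$ of $X_K$. That endpoint equals $\hat X_K$ on $\cE$. The claim follows since $\P(\cE^c)\le\eta$ and $\TV(\operatorname{Law}X_K,\pi_V)\le\eta$.

\textbf{(ii).} Querying $\nabla V$ along $\hat X$ reveals every $e_k$. It thus reveals the weight $\omega$ associated with $\theta_k:=\sqrt{h/2}\,e_k\mathbf 1\{\|e_k\|\le R\}$, for which $A=KhR^2/2$.

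For $l-k\le1/h$, we have $\|\theta_k+\cdots+\theta_{l-1}\|\le(l-k)\sqrt h\,R\le\sqrt{(l-k)d}$. So if $(X_0,\xi+\theta)$ satisfies the conditions of $\cE(2)$, then $(X_0,\xi)$ satisfies those of $\cE(3)$. In that case no truncation occurs, and $\hat X$ is exactly the chain \eqref{eq:lmc} driven by $\xi+\theta$. Under $\omega\,d\P$, the law of $\hat X_K$ is therefore within TV distance $2\eta$ of $\pi_V$.

Given $J$ copies with weights $\omega_1,\ldots,\omega_J$ and mean weight $\bar\omega$, output the endpoint of copy $i$ with probability $\omega_i/(J\bar\omega)$. As in the correction lemma of \cite{Dog}, compare the joint law of the copies and the index with the law that has density $\omega_i/J$ instead. Under the latter, the selected copy has law $\omega\,d\P$. The TV distance between the two joint laws is $\frac12\E|\bar\omega-1|\le\frac12(e^A/J)^{1/2}$, which completes the proof.\qed

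\end{document}
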